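# A PTAS for Embedding a Weighted Directed Hypergraph on a Mixed Network of Bounded Treewidth and Degree

Claude

*Autonomous unpublished manuscript*

**Abstract** A mixed network is a connected graph in which every edge is either one undirected link or a pair of opposite directed links. Given weighted directed hyperedges, each with one source and any number of sinks, we study how to embed them as arborescences so that the largest total weight on a link is minimized. We first prove a transfer theorem for networks of bounded treewidth and bounded degree: up to a small error, the link loads that a traffic can achieve fractionally depend only on how its hyperedges meet the partitions cut by a bounded number of edges. We then derive a deterministic polynomial time approximation scheme (PTAS) for all mixed networks whose blocks have bounded treewidth and bounded degree. Finally, we prove two lower bounds. Unless P = NP, no other immersion-closed class of graphs admits a PTAS. Unless FPT = W[1], the exponent of the running time must depend on the accuracy, even on a bidirected cycle of triangles.

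**Keywords** Mixed network; Directed hypergraph embedding; Multicast congestion; Treewidth; PTAS

## 1 Introduction

Multicast communication and circuit layout both lead to the problem of connecting given groups of nodes in a network without overloading a link. For cycles this is known as hypergraph embedding. Ganley and Cohoon [12] showed that the unweighted problem is NP-hard, and Deng and Li [7] gave a PTAS for it. Li and Wang [18] did the same for unweighted directed hyperedges. With weights, Khanna [15] obtained a PTAS when every hyperedge has two nodes, building on Schrijver, Seymour and Winkler [22]. For weighted hyperedges of any size, the ratios are 2, due to Lee and Ho [16], and $1.5+\varepsilon$, due to Ho and Lee [14].

Li, Li, Li and Zhu [17] unified the undirected and directed models in the mixed cycle. They gave a 2-approximation algorithm for weighted directed hyperedges and a PTAS for hyperedges with one sink. They asked whether the ratio 2 can be improved, and recorded that a PTAS was unknown even for the undirected cycle. Beyond a single cycle, a ratio of 2 is known for a cycle of undirected rings [23]. On graphs of bounded treewidth, constant ratios are known for the related problem of maximizing the number of edge-disjoint paths [11].

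In this paper, we ask which network topologies admit a PTAS. We call the general problem weighted directed hypergraph embedding in a mixed network (WDHEMN). As in [17], all links have equal capacity and every edge can be used in both directions. Our results are as follows.

- WDHEMN has a deterministic PTAS on networks whose blocks have bounded treewidth and bounded degree (Theorem 3). This covers cycles, trees of rings, cycles of rings, and meshes and tori of fixed height. The first example answers the two questions above.
- On every other immersion-closed class of graphs, any ratio below $3/2$ is NP-hard to achieve (Theorem 4).
- Unless FPT = W[1], there is no scheme with running time $f(\varepsilon)$ times a fixed polynomial, even on bidirected networks of treewidth 2 and maximum degree 4 (Theorem 5).

On these networks, hyperedges of weight $\Omega(OPT/\log n)$ can be handled by dynamic programming, and much lighter ones by LP-rounding. The difficulty is to handle both together, because the heavy hyperedges have exponentially many embeddings and each leaves different room for the light ones. Our transfer theorem (Theorem 2) shows that one small sample represents the light hyperedges for all these embeddings simultaneously.

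Several ingredients have earlier sources. Exhaustive search over logarithmic samples goes back to Arora, Karger and Karpinski [1]. The use of two paths in Lemma 3 is adapted from Bojańczyk and Pilipczuk [4]. Theorem 1 uses Baker's shifting technique [2] and the deletion-depth of DeVos, Kwon and Oum [8], and it resembles a dual form of the treedepth fragility theorem of Dvořák and Sereni [10]. The encoding of a clique by codewords in Theorem 5 follows Cygan et al. [6].

Section 2 fixes the notation. Section 3 decomposes the network, and Section 4 proves the transfer theorem. The PTAS is given in Section 5 and the lower bounds in Section 6. The last section lists some open problems.

## 2 Preliminaries

Every edge of a graph $G=(V,E)$ gives two opposite *arcs*. A *mixed network* is a connected simple graph on $n$ vertices whose edges are of two kinds. The two arcs of an *undirected* edge form one link, and each arc of a *bidirected* edge is a link by itself. Auxiliary graphs may have parallel edges. We write $\delta(X)$ for the set of edges with exactly one end in $X$, and call $X$ *connected* if $G[X]$ is connected. A *block* is a maximal connected subgraph that has an edge and has no cut vertex. A *bond* is a set $\delta(X)$ with $X$ and $V\setminus X$ nonempty and connected. In a connected graph, a minimal edge set separating two disjoint connected sets is a bond.

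A *hyperedge* is a pair $h=(u,S)$ with *source* $u\in V$ and *sinks* $S\subseteq V$. Its *terminals* are the vertices of $S\cup\{u\}$. An *embedding* of $h$ is an arborescence rooted at $u$ that contains $S$. Any arc set in which $u$ reaches all of $S$ contains an embedding. Given hyperedges $h_1,\dots,h_m$ with positive rational weights $w_j$, WDHEMN is the following integer program, where $T$ ranges over the embeddings of $h_j$:

$$
\begin{array}{rll}
\min & B &\\
\text{s.t.}& \sum_j\sum_{T\text{ uses }r} w_jx_{j,T}\le B & \text{for every link } r,\\
& \sum_T x_{j,T}=1,\quad x_{j,T}\in\{0,1\} & \text{for } j=1,\dots,m.
\end{array}
$$

The objective is called the *congestion*, and its minimum is denoted by $OPT$.

A *traffic* $\mu$ assigns nonnegative weights to hyperedges, and we write $\mu(f)=\sum_h\mu(h)f(h)$. A *fractional embedding* of $\mu$ chooses a probability distribution on the embeddings of each hyperedge. Its *load* $y(a)$ is the expected weight using the arc $a$. For nonnegative arc lengths $\ell$, let $\|\ell\|$ be their sum and let $\mathrm{St}_\ell(h)$ be the minimum length of an embedding of $h$. Then $\mu(\mathrm{St}_\ell)$ is the minimum of $\ell\cdot y$ over the fractional embeddings of $\mu$.

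Let $G$ be connected. A *$K$-partition* is a partition of $V$ with at most $K$ edges between different parts, so it has at most $K+1$ parts. The *pattern* of $(u,S)$ consists of the part containing $u$ and the set of parts meeting $S$. The partition *splits* a hyperedge if its terminals are not all in one part. A *$K$-test* is a function from hyperedges to $[-1,1]$ that depends only on the pattern in some $K$-partition. It is *proper* if it also vanishes on the hyperedges that this partition does not split.

Two traffics $\mu,\nu$ are *$(K,\eta)$-close* if $|\mu(\varphi)-\nu(\varphi)|\le\eta$ for every proper $K$-test $\varphi$. Let $\mathcal F_K(G)$ be the convex hull of the $K$-tests. By taking a common refinement, the product of a $K$-test and a $K'$-test is a $(K+K')$-test, and it is proper if either factor is.

A *quotient* $Q$ of $G$ is obtained by identifying each part of a vertex partition and deleting loops. Hyperedges and traffics have images $h_Q$ and $\mu_Q$. A fractional embedding of $\mu$ gives one of $\mu_Q$ with no larger loads. A (proper) $K$-test on $Q$ pulls back to a (proper) $K$-test on $G$, so closeness passes to quotients.

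Each block is a quotient, obtained by sending every vertex to the nearest vertex of the block. An arc set contains an embedding of $h$ exactly when it contains an embedding of $h_Q$ in each block $Q$. Thus WDHEMN can be solved separately on the blocks, and

$$\mathrm{St}_\ell(h)=\sum_{Q\text{ block}}\mathrm{St}_{\ell|Q}(h_Q).\tag{1}$$

We use two standard properties of a tree decomposition of width $k$, whose bags have at most $k+1$ vertices (see [9] for background).

**(T1)** If a family of connected sets has no $s+1$ pairwise disjoint members, then some $s$ bags together meet all its members.

**(T2)** For any nonnegative vertex weights, deleting a suitable bag leaves only components with at most half of the total weight.

We also use Chernoff's bound, derandomized by the method of Raghavan [20].

**(R)** For all $\alpha,M>0$ there is $c_0>0$ with the following property. Suppose that independent random vectors with explicitly given finite distributions take values in $[0,\tau]^N$, where $\tau\le c_0/\log(2N)$, and that each coordinate of their sum has expectation at most $M$. Then an outcome in which every coordinate of the sum is within $\alpha$ of its expectation can be found in deterministic polynomial time.

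## 3 A Decomposition of the Network

The *depth* of a graph without edges is 0. For any other graph, define

$$\operatorname{depth}(G)=\max_{Q\text{ block of }G}\ \Big(1+\min_{e\in E(Q)}\operatorname{depth}(Q-e)\Big).$$

For example, a cycle has depth 2. In this section we cut the network into graphs of bounded depth, at a small cost in length.

**Lemma 1.** Taking a subgraph does not increase the depth, and deleting an edge decreases it by at most one. In a connected graph of depth at most $d$, every bond has at most $2^d$ edges.

**Proof.** A block $Q'$ of a subgraph lies in a block $Q$ of $G$. For each $e\in E(Q)$, some $e'\in E(Q')$ satisfies $Q'-e'\subseteq Q-e$. The first claim follows by induction on the number of edges. For each edge $e$ of $G$, every block $Q$ has an edge $e'$ with $Q-e'\subseteq G-e$, which gives the second claim.

For the last claim, use induction on $d$. Any two edges of a bond $F$ lie on a common cycle, so $F$ is a bond of one block $Q$. Assume $|F|\ge2$, and choose $e$ with $\operatorname{depth}(Q-e)\le d-1$. The graph $Q-e$ is connected. If $e\in F$, then $F-e$ is a bond of $Q-e$. Otherwise, deleting $e$ breaks one side of $F$ into at most two components, and $F$ is a union of at most two bonds of $Q-e$. In both cases $|F|\le2^d$. □

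For the rest of this section, $G$ is connected, with treewidth at most $k\ge1$ and maximum degree at most $\Delta\ge1$. Put

$$c=(k+1)\Delta,\qquad z=(k+1)(k+4),\qquad b=4c+2z\Delta .$$

Let $X$ be connected and let $u,v\in X$ be distinct. A *barrier* is a connected subset of $X$ that meets every $u$–$v$ path in $G[X]$. It may contain $u$ or $v$. A *chain* is a partition of $X$ into connected *regions* $R_1,\dots,R_q$, with $u\in R_1$ and $v\in R_q$, such that consecutive regions are joined by at most $c$ edges and other pairs of regions by none.

**Lemma 2.** There is a chain in which no region contains $k+4$ pairwise disjoint barriers.

**Proof.** The set $X$ alone is a chain. Take a chain with $q$ maximum, and suppose that $R=R_i$ contains $k+4$ disjoint barriers. Let $A_0$ and $B_0$ be the unions of the earlier and the later regions, which may be empty.

Fix a $u$–$v$ path in $G[X]$. Among the given barriers, let $C$ be the one it visits first and $C'$ the one it visits last. Let $A$ consist of $A_0$, $C$ and the path up to the first visit. Let $B$ consist of $B_0$, $C'$ and the path from the last visit on. These sets are connected, contain $u$ and $v$ respectively, and avoid the other given barriers. Hence they are disjoint, and every $A$–$B$ path in $G[X]$ meets each of the other barriers $C_1,\dots,C_{k+2}$.

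Suppose there were $k+2$ disjoint such paths $P_1,\dots,P_{k+2}$. The connected sets $P_s\cup C_t$ pairwise intersect, so by (T1) one bag meets them all. But a bag misses some $P_s$ and some $C_t$, a contradiction. By Menger's theorem, at most $k+1$ vertices meet all $A$–$B$ paths. Therefore $G[X]$ has a bond of at most $c$ edges with sides $A^*\supseteq A$ and $B^*\supseteq B$.

No edge joins $A_0$ to $B^*$, since otherwise $A_0\cup B^*$ would connect $u$ to $v$ while avoiding $C$. A component $Z$ of $R\cap A^*$ not containing $C$ would have a neighbour in $A_0$, because $A^*$ is connected, and one in $B^*$, because $R$ is connected. Then $A_0\cup Z\cup B^*$ would give the same contradiction. So $R\cap A^*$ is connected. The symmetric statements hold on the other side. Replacing $R$ by $R\cap A^*$ and $R\cap B^*$ gives a longer chain, which is impossible. □

Fix arc lengths $\ell$, and give each edge the sum of the lengths of its arcs. A *port* of a connected set $X$ is a vertex of $X$ incident with $\delta(X)$. Let $D(X)$ be the largest distance in $G[X]$ between two ports, or 0 if there are fewer than two ports.

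**Lemma 3.** Let $X$ be connected, with $|X|\ge2$ and $|\delta(X)|\le b$. Then $X$ has a chain in which each region is partitioned into at most $b$ connected sets, called *children* of $X$, as follows. Every child $Y$ satisfies $Y\ne X$ and $|\delta(Y)|\le b$. Moreover, if $E_X$ is the set of edges between different children, then

$$2D(X)\le 2\ell(E_X)+\sum_{Y\text{ child}}D(Y).\tag{2}$$

**Proof.** Choose distinct $u,v\in X$ at distance at least $D(X)$ in $G[X]$, and take the chain of Lemma 2. By (T2), there is a set $Z_0$ of at most $k+1$ vertices such that each component of $G[X]-Z_0$ is incident with at most $b/2$ edges of $\delta(X)$. By (T1), each $R_i$ has a subset $Z_i$ of size at most $z$ that contains $Z_0\cap R_i$ and meets all barriers inside $R_i$.

The children in $R_i$ are the singletons of $Z_i$ and the components of $G[R_i]-Z_i$. There are at most $z+z\Delta\le b$ of them, and each has at most $b/2+2c+z\Delta=b$ boundary edges. Since $\{u\}$ and $\{v\}$ are barriers, they are children. Hence no child equals $X$.

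Contract every child in $G[X]$. Give capacity 2 to the singletons of the sets $Z_i$ and capacity 1 to the other children. No child of capacity 1 is a barrier. By the max-flow min-cut theorem, there are two $u$–$v$ paths, possibly equal, that share no child of capacity 1. Expand them by shortest paths between ports inside the children. Singletons have $D=0$, so adding the two lengths gives (2). □

Let $\mathcal L$ be a laminar family of connected sets with $V\in\mathcal L$. The *torso* $G_Y$ of $Y\in\mathcal L$ is the following quotient of $G$. The set $V\setminus Y$, if nonempty, becomes one vertex $z_Y$. Each maximal member $W$ of $\mathcal L$ properly contained in $Y$ becomes one vertex $z_W$.

**Theorem 1.** For every $\gamma>0$ there is $d=d(k,\Delta,\gamma)$ such that, for all lengths $\ell$, some family $\mathcal L$ as above has the following properties: every torso has depth at most $d$, every $Y\in\mathcal L$ has $|\delta(Y)|\le2b$, and $\sum_{Y\in\mathcal L}D(Y)\le\gamma\|\ell\|$.

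**Proof.** Apply Lemma 3 recursively, starting from $V$ and stopping at singletons. Call $V$ and all the children so obtained *pieces*, and assign them levels $0,1,2,\dots$ in the natural way. The sets $E_X$ partition $E$. Summing (2) therefore gives

$$\sum_{X\text{ piece}}D(X)\le2\|\ell\|.$$

Two ports of a region $R$ of $X$ can be joined within $R$ by a path visiting each child at most once. Hence $D(R)$ is at most the length of the edges of $E_X$ inside $R$, plus the values $D(Y)$ of the children inside $R$. So the sum of $D(R)$ over all regions is at most $3\|\ell\|$. Also $|\delta(R)|\le b+2c\le2b$.

Let $t=\lceil5/\gamma\rceil$. For a residue $a$ modulo $t$, select all pieces with level congruent to $a$, and in every chain all regions $R_i$ with $i\equiv a$. For some $a$, the values $D$ of the selected sets sum to at most $\gamma\|\ell\|$. Let $\mathcal L$ consist of these sets and $V$.

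For a piece or region $W$, let $H(W)$ be $G[W]$ with the maximal members of $\mathcal L$ properly inside $W$ contracted. Suppose the next selected level strictly below a piece $X$ is $r\le t$ levels down. We show by induction on $r$ that

$$\operatorname{depth}H(X)\le r(t+1)b^2 .$$

This is clear for a singleton. Otherwise, each block of $H(X)$ lies in the image of at most $t+1$ consecutive regions. Indeed, if the chain is longer than that, each selected region is contracted to a vertex separating the earlier regions from the later ones. Delete from the block the boundary edges of the children in these regions, at most $(t+1)b^2$ edges. Apart from isolated vertices, what remains lies in a disjoint union of graphs $H(Y)$, where $Y$ is a child not contained in a contracted set. If $r=1$ there is no such child. Lemma 1 completes the induction.

If a region $R$ is not a piece, deleting at most $b^2$ edges reduces $H(R)$ in the same way. Finally, deleting at most $2b$ edges reduces $G_Y$ to $H(Y)$ and possibly an isolated vertex. So $d=2b+b^2+t(t+1)b^2$ suffices. □

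## 4 A Transfer Theorem

We first treat graphs of bounded depth.

**Lemma 4.** For all $d$ and $\gamma>0$ there is $p$ with the following property. Let $Q$ be a block of depth at most $d$ with at least two edges, let $e\in E(Q)$, and let $\|\ell\|=1$. Then $Q$ has a $p$-partition into *cells* such that each cell is connected in $Q-e$, and the arcs inside each cell have total length at most $\gamma$.

**Proof.** The edges at a vertex of $Q$ form a bond, so all degrees are at most $2^d$. Root a spanning tree of $Q-e$, and weigh each vertex by the length of the arcs leaving it. While the tree has weight above $\gamma$, take a lowest vertex whose subtree has weight above $\gamma$. Make this vertex a cell, make each of its child subtrees a cell, and remove them. The final remainder, if nonempty, is also a cell.

There are at most $s=1+(2^d+1)/\gamma$ cells. The edges between any two cells lie in a bond, so $p=\lceil2^ds^2\rceil$ suffices. □

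**Lemma 5.** For all $d$ and $\varepsilon>0$ there is $K\ge1$ with the following property. For every connected graph $G$ of depth at most $d$ and all lengths $\ell$, some $f\in\mathcal F_K(G)$ satisfies

$$\big|\mathrm{St}_\ell(h)-K\|\ell\|f(h)\big|\le\varepsilon\|\ell\|\qquad\text{for all hyperedges }h.$$

**Proof.** We use induction on $d$, the case $d=0$ being trivial. The constant $K$ can always be increased by scaling $f$ down. By (1) and convexity, it suffices to treat one block $Q$ with $\|\ell\|=1$. If $Q$ is a single edge, then $\mathrm{St}_\ell$ is a 1-test.

Otherwise choose $e$ with $\operatorname{depth}(Q-e)\le d-1$, and write $\mathrm{St}'$ for the minimum embedding length in $Q-e$. Take the cells of Lemma 4 with $\gamma=\varepsilon/(3\cdot2^d)$. Consider the function $\mathrm{St}'$ and, for each union $A$ of cells and each arc $(x,x')$ of $e$, the function

$$(u,S)\longmapsto \mathrm{St}'\big(u,(S\cap A)\cup\{x\}\big)+\ell(x,x')+\mathrm{St}'(x',S\setminus A).$$

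List these functions as $g_1,\dots,g_r$, with repetitions so that $r=1+2^{p+2}$. We claim that

$$\mathrm{St}_\ell(h)\le\min_i g_i(h)\le \mathrm{St}_\ell(h)+\varepsilon/3.\tag{3}$$

The first inequality holds because each $g_i(h)$ pays for an arc set containing an embedding. For the second, let $T$ be a shortest embedding. If $T$ avoids $e$, use $\mathrm{St}'$. Otherwise, deleting its arc $(x,x')$ leaves disjoint arborescences $T_1$ and $T_2$, rooted at $u$ and $x'$. Let $A$ be the union of the cells meeting $T_1$.

Some bond separates $T_1$ from $T_2$, and a cell meeting both contains an edge of this bond. So there are at most $2^d$ such cells. Add to $T_1$ all arcs of $Q-e$ inside these cells, at cost at most $2^d\gamma=\varepsilon/3$. Now $u$ reaches $(S\cap A)\cup\{x\}$, while $T_2$ contains $S\setminus A$. This proves (3).

By induction, $\mathrm{St}'$ is within $\varepsilon/6$ of $K'f'$, where $K'$ is a constant and $f'\in\mathcal F_{K'}(Q-e)$. A $K'$-partition of $Q-e$ is a $(K'+1)$-partition of $Q$. The pattern of $(u,S)$ in its common refinement with the cells determines the patterns of $(u,(S\cap A)\cup\{x\})$ and $(x',S\setminus A)$. Thus, with $M=2K'+1$, each $g_i$ is within $\varepsilon/3$ of $Mf_i$ for some $f_i\in\mathcal F_{K'+p+1}(Q)$.

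By the Weierstrass theorem, some polynomial $P$ is within $\varepsilon/(3M)$ of the minimum function on $[-1,1]^r$. It can be chosen to depend only on $d$ and $\varepsilon$. By (3), $MP(f_1,\dots,f_r)$ is within $\varepsilon$ of $\mathrm{St}_\ell$. Every monomial of $P(f_1,\dots,f_r)$ belongs to $\mathcal F_{(K'+p+1)\deg P}(Q)$. Hence $MP(f_1,\dots,f_r)$ belongs to $K\mathcal F_K(Q)$ for a suitable $K=K(d,\varepsilon)$. □

The error in Lemma 5 cannot simply be summed over a traffic, because the total weight may be much larger than the congestion. The next lemma applies it only to the hyperedges split by the cells.

**Lemma 6.** For all $d$ and $\varepsilon>0$ there are $K$ and $\eta>0$ with the following property. Let $\mu,\nu$ be $(K,\eta)$-close traffics on a connected graph of depth at most $d$. If $\mu$ has a fractional embedding with load $y\le1$, then for all lengths $\ell$,

$$\nu(\mathrm{St}_\ell)\le\ell\cdot y+\varepsilon\|\ell\|.$$

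**Proof.** Again we use induction on $d$ and reduce by (1) to one block $Q$ with $\|\ell\|=1$. If $Q$ is a single edge, then $\mathrm{St}_\ell$ is a proper 1-test, and $\eta\le\varepsilon$ suffices.

Otherwise choose $e$ and define $\mathrm{St}'$ as before, and take the cells of Lemma 4 with $\gamma=\varepsilon/8$. Let $K_1$ and $f$ be given by Lemma 5 with accuracy $\varepsilon_1=\varepsilon/(4(4p+1))$. Let $K',\eta'$ be given by induction for depth $d-1$ and accuracy $\varepsilon/12$. Put

$$K=\max\{K_1,K'+1\}+p,\qquad \eta=\min\{1,\eta',\varepsilon/(4K_1)\}.$$

Let $\chi$ be the indicator of the hyperedges split by the cells. It is a proper $p$-test. Write $y=y^1+y^0$, where $y^1$ is the load of the split hyperedges.

*Split hyperedges.* Each uses one of at most $2p$ arcs between cells. So $\mu(\chi)\le2p$ and $\nu(\chi)\le2p+1$. The function $\chi f$ is a convex combination of proper $K$-tests. Therefore

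$$\nu(\chi\,\mathrm{St}_\ell)\le\mu(\chi\,\mathrm{St}_\ell)+K_1\eta+(4p+1)\varepsilon_1\le\ell\cdot y^1+\varepsilon/2.$$

*Other hyperedges.* Let $\mu^0=(1-\chi)\mu$ and $\nu^0=(1-\chi)\nu$. If $\varphi$ is a proper $K'$-test on $Q-e$, then $(1-\chi)\varphi$ is a proper $K$-test on $Q$. Hence $\mu^0$ and $\nu^0$ are $(K',\eta')$-close on $Q-e$.

In the fractional embedding of $\mu^0$, replace each arborescence using $e$ by one that avoids $e$ and stays in the cell of its terminals. The replaced arborescences have total weight at most 2. The new load $y'$ on $Q-e$ thus satisfies $y'\le3$ and $\ell\cdot y'\le\ell\cdot y^0+2\gamma$. Induction applied to $\mu^0/3$ and $\nu^0/3$ gives

$$\nu^0(\mathrm{St}_\ell)\le\nu^0(\mathrm{St}')\le\ell\cdot y'+\varepsilon/4\le\ell\cdot y^0+\varepsilon/2.$$

Adding the two estimates proves the lemma. □

**Theorem 2.** For all $k,\Delta$ and $\varepsilon>0$ there are $K$ and $\eta>0$ with the following property. Let $G$ be connected, with treewidth at most $k$ and maximum degree at most $\Delta$, and let $\mu,\nu$ be $(K,\eta)$-close traffics on $G$. If $\mu$ has a fractional embedding with load $y\le1$, then $\nu$ has a fractional embedding with load at most $y(a)+\varepsilon$ on every arc $a$.

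**Proof.** Assume $\varepsilon\le1$. The load vectors of $\nu$ form a polytope. By the minimax theorem, it suffices to prove $\nu(\mathrm{St}_\ell)\le\ell\cdot y+\varepsilon$ whenever $\|\ell\|=1$. Apply Theorem 1 with $\gamma=\varepsilon/(8b)$. Take $K,\eta$ from Lemma 6 for the resulting $d$ and accuracy $\varepsilon/4$. These constants do not depend on $\ell$.

Define lengths $\ell_Y$ on each torso $G_Y$. An arc $a$ has base length $\ell(a)$ if both its original ends lie in $Y$, and base length 0 otherwise. An arc leaving a vertex $z_W$ receives in addition a surcharge $D(W)$. Each arc of $G$ has positive base length in at most one torso. Each $W\ne V$ causes $2|\delta(W)|\le4b$ surcharges, so the surcharges total at most $\varepsilon/2$. We claim that

$$\mathrm{St}_\ell(h)\le\sum_{Y\in\mathcal L}\mathrm{St}_{\ell_Y}(h_{G_Y}).\tag{4}$$

Take disjoint copies of the torsos, and for each $W\ne V$ identify the two vertices named $z_W$. In the resulting graph $\widehat G$, the torsos are joined like a tree at cut vertices, and each vertex of $G$ occurs once. The image of a vertex $v$ in $G_Y$ is the vertex at which paths from $v$ enter $G_Y$. So the union of shortest embeddings of the hyperedges $h_{G_Y}$ contains an embedding $T$ of $h$ in $\widehat G$.

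Give both ends of each arc of $G_Y$ a *position* in $G$. If the arc comes from $(x,x')$ with $x,x'\in Y$, the positions are $x$ and $x'$. If only one of these vertices lies in $Y$, it is the position of both ends. An end at an original vertex $v$ then has position $v$, and an end at $z_W$ is positioned at a port of $W$.

For each arc of $T$, we can travel in $G$ from its tail position to its head position at its base length. If the arc leaves $z_W$, then $T$ also has an arc entering $z_W$. We can travel from the head position of the entering arc to the tail position of the leaving arc at cost at most $D(W)$, which is the surcharge. The arcs used in this way connect the source to all sinks in $G$. This proves (4).

Each torso is a quotient, so Lemma 6 applies to it. Summing over the torsos and using $y\le1$, we obtain

$$\nu(\mathrm{St}_\ell)\le\sum_Y\Big(\ell_Y\cdot y+\frac\varepsilon4\|\ell_Y\|\Big)\le\ell\cdot y+\frac\varepsilon2+\frac\varepsilon4\Big(1+\frac\varepsilon2\Big)\le\ell\cdot y+\varepsilon.\qquad\square$$

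## 5 A PTAS for the WDHEMN Problem

The algorithm uses only the constants $K$ and $\eta$ of Theorem 2 and never computes the decomposition of Section 3. It also needs the following dynamic program, which is of a standard kind.

**Lemma 7.** Fix $k$ and $\Delta$, and consider mixed networks of treewidth at most $k$ and maximum degree at most $\Delta$. For positive integer weights and an integer $L$, one can find a solution of congestion at most $L$, or decide that none exists, in time $2^{O(L)}$ times a polynomial. A shortest embedding of one hyperedge can be found in polynomial time.

**Proof.** Discard hyperedges with only one terminal. Compute a rooted binary tree decomposition of width at most $k$ [3], and assign each vertex to the highest bag containing it. Going upward, at each node unite the sets built at its children, and then add its assigned vertices one at a time. Every edge leaving a set so built has an end in the current bag. This gives a binary hierarchy from the singletons to $V$, in which every set $X$ has $|\delta(X)|\le c=(k+1)\Delta$.

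A *fragment* at $X$ belongs either to a hyperedge or to a *dummy* without terminals. It is a linearly ordered set of arcs, each with an end in $X$, such that every $v\in X$ satisfies two conditions:

- all arcs entering $v$ precede all arcs leaving $v$;
- if $v$ is a sink or has a leaving arc, then $v$ is the source or has an entering arc.

Its *signature* is the subsequence of its arcs in $\delta(X)$. An embedding, ordered by distance from the root, restricts to a fragment. Conversely, a fragment at $V$ contains an embedding, as one sees by following entering arcs backward from each sink.

A *partial solution* at $X$ has a fragment for each hyperedge with a terminal in $X$, and any number of dummy fragments with positive integer weights. It must load no link above $L$. Dummies and hyperedges split by $\{X,V\setminus X\}$ must have nonempty signatures. Its *state* is the multiset of triples (label, weight, signature) of the fragments with nonempty signature. The label is the hyperedge itself if it is split, "in" if all its terminals lie in $X$, and "out" for a dummy. There are $O(1)$ signatures and the total weight in a state is at most $2cL$, so there are $2^{O(L)}$ states. At a singleton, we enumerate the partial solutions and keep their states.

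Now let $X=X_1\cup X_2$ in the hierarchy, and put $X_0=V\setminus X$. A *record* consists of a label, a positive integer weight and a nonempty sequence $\rho$ of distinct arcs between different sets $X_i$. The label is either a hyperedge with terminals in at least two of the sets, or an index $i$ standing for an unspecified hyperedge with all terminals in $X_i$. We require $\rho$ to meet $\delta(X_i)$ whenever $X_i$ contains a terminal.

Enumerate the multisets of records of total weight at most $4cL$ in which each hyperedge of the first kind occurs exactly once, with its own weight. There are $2^{O(L)}$ of them. Each induces states at $X_1$, $X_2$ and $X$, by restricting the sequences, dropping empty ones and adjusting the labels. Keep the state at $X$ if the other two have been kept.

By induction, the states of any feasible solution are kept. Conversely, every kept state has a partial solution. To construct it, match the records to the fragments at $X_1$ and $X_2$ having the induced triples, and unite the fragments matched to the same record. Their orders agree with $\rho$ and they share only arcs of $\rho$, so the orders have a common extension. Fragments with empty signature are unchanged, as are all link loads. Thus a solution exists exactly when the empty state is kept at $V$.

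For the last claim, take one hyperedge of weight 1 and $L=1$. Store with each state the minimum total length of the arcs with tail in $X$. □

Fix $\varepsilon\le1/8$ with $1/\varepsilon$ an integer, and take $K,\eta$ from Theorem 2. Let $\tau=1/\lceil C\log(2n)\rceil$, where $C=C(k,\Delta,\varepsilon)$ is large enough for the three uses of (R) below. Given a guess $B$ for the optimum, divide all weights by $B$. Call a hyperedge *light* if its weight is at most $\tau$, and *heavy* otherwise. Let $\mu$ be the traffic of the light hyperedges.

*Algorithm* ***Mixed Network Embedding***

*Step 1.* If some $K$-partition splits hyperedges of total weight above $2K$, reject. Otherwise select some light hyperedges and give each the weight $\tau$, so that the resulting traffic $\nu$ is $(K,\eta)$-close to $\mu$.

*Step 2.* Round the heavy weights down to multiples of $\varepsilon\tau$. Use Lemma 7 to embed the heavy hyperedges together with $\nu$, with congestion at most $1+4\varepsilon$. Reject if this is impossible. Let $y'$ be the load of $\nu$ in this solution.

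*Step 3.* Keep the embeddings of the heavy hyperedges. Find a fractional embedding of $\mu$ with load at most $y'+2\varepsilon$, and round it to an integral one with load at most $y'+3\varepsilon$.

**Theorem 3.** For all fixed $k$ and $\Delta$, WDHEMN has a deterministic PTAS on mixed networks in which every block has treewidth at most $k$ and maximum degree at most $\Delta$.

**Proof.** We treat each block separately and discard hyperedges with only one terminal.

In Step 1, a rejection implies $OPT>B$. There are $n^{O(K)}$ partitions to check, since each is obtained by grouping the components left after deleting at most $K$ edges. To find $\nu$, consider selecting each light hyperedge $h_j$ independently with probability $w_j/\tau$. Use one coordinate for each $K$-partition and each pattern of a split hyperedge. The expected selected weight in a coordinate equals its $\mu$-weight, which is at most $2K$. A partition has at most $(K+1)2^{K+1}$ patterns, so (R) with $\alpha=\eta/((K+1)2^{K+1})$ gives the required $\nu$.

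Step 2 applies Lemma 7 with $L=(1+4\varepsilon)/(\varepsilon\tau)=O(\log n)$, and so takes polynomial time. Suppose $OPT\le B$, and let $y\le1$ be the load of the light hyperedges in an optimal solution. By Theorem 2 and (R), $\nu$ has an integral embedding with load at most $y+2\varepsilon$. A link has at most two arcs. Together with the optimal embeddings of the heavy hyperedges, this gives congestion at most $1+4\varepsilon$. Hence Step 2 does not reject.

Whenever Step 2 succeeds, $y'\le2$. Theorem 2, applied from $\nu/2$ to $\mu/2$, shows that the fractional embedding in Step 3 exists. Finding it is a linear program whose dual separation problem is to find a shortest embedding of one hyperedge. By Lemma 7 and the ellipsoid method [13], a solution with polynomial support is found in polynomial time. It is rounded by (R).

Restoring the heavy weights multiplies them by at most $1+\varepsilon$. In the original scale, the congestion is therefore at most

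$$\big((1+\varepsilon)(1+4\varepsilon)+6\varepsilon\big)B\le(1+12\varepsilon)B.$$

Finally, $w_{\max}\le OPT\le mw_{\max}$. Try $B=(1+\varepsilon)^iw_{\max}$ for $i=0,1,\dots$ until the algorithm succeeds. The result has congestion at most $(1+\varepsilon)(1+12\varepsilon)OPT$. Rescaling $\varepsilon$ proves the theorem. □

**Corollary 1.** Weighted hypergraph embedding, directed or undirected, has a PTAS on cycles, trees of rings, cycles of rings, and meshes and tori of any fixed height.

**Proof.** The blocks of these graphs have bounded treewidth and degree. For an undirected hyperedge in an undirected network, take any terminal as the source. □

## 6 Two Lower Bounds

A graph $G'$ is *immersed* in $G$ if its vertices can be mapped injectively into $G$ and its edges to edge-disjoint paths joining the corresponding images. A class of simple graphs is *immersion-closed* if it contains every simple graph immersed in one of its members.

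**Theorem 4.** Let $\mathcal C$ be an immersion-closed class. If the blocks of its members have bounded treewidth and bounded maximum degree, then WDHEMN has a PTAS on networks from $\mathcal C$. Otherwise, approximating it on $\mathcal C$ within any ratio below $3/2$ is NP-hard, even with unit weights and undirected links.

**Proof.** The first claim is Theorem 3. For the second, we use two hard families.

On planar graphs of maximum degree at most 3, the edge-disjoint paths problem is NP-complete [19]. So it is NP-hard to distinguish congestion 1 from congestion at least 2 there.

On the graphs $K_{2,t}$, it is NP-hard to distinguish congestion 2 from congestion at least 3. To see this, take a system of constraints, each requiring that exactly two of four Boolean variables be true. Its satisfiability is NP-complete by Schaefer's theorem [21]. The four variables can be assumed distinct, since two constraints sharing three new variables force their fourth variables to be equal. By duplicating the constraints, we may assume that every variable occurs at least twice.

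Make each constraint a vertex adjacent to both hubs of $K_{2,t}$, and each variable a unit hyperedge on the constraints containing it. With congestion 2, each of the four hyperedges at a constraint uses exactly one of its two edges, and no other hyperedge uses them. So every embedding is a star at one hub, and the choice of hubs is a satisfying assignment. Conversely, a satisfying assignment gives congestion 2.

It remains to show that $\mathcal C$ contains one of these families.

*Case 1. The treewidth is unbounded.* By the grid theorem [9], every planar graph is a minor of a member of $\mathcal C$. A minor of maximum degree at most 3 is a topological minor, and hence is immersed.

*Case 2. The degrees in blocks are unbounded.* Let $v$ have very large degree in a block $Q$, and let $T$ be a minimal tree in $Q-v$ containing its neighbours. For any given $t$, either $T$ has a vertex of degree at least $t$, or it has a path containing $3t$ vertices that are neighbours of $v$ or branch vertices of $T$. All leaves of $T$ are neighbours of $v$, so the first alternative gives a subdivision of $K_{2,t}$.

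In the second alternative, the $3t$ vertices have paths to $v$ that meet each other only at $v$ and meet the long path only at their starts. Group these vertices into consecutive triples. The middle vertex of each triple has three paths to $v$, and all these paths are edge-disjoint. Pairing them at $v$ immerses any graph with $t$ vertices and maximum degree at most 3. One of the two alternatives occurs for arbitrarily large $t$, which completes the proof. □

**Theorem 5.** Consider WDHEMN on bidirected networks of treewidth 2 and maximum degree 4, and let $|I|$ be the input size. For no computable $f$ is there a $(1+\varepsilon)$-approximation scheme with running time $f(\varepsilon)|I|^{O(1)}$, unless FPT = W[1], or with running time $f(\varepsilon)|I|^{o(1/\varepsilon)}$, unless the Exponential Time Hypothesis fails.

**Proof.** We reduce from finding a clique of size $\kappa\ge2$ in a graph with $N$ vertices. This problem is W[1]-hard, and under the Exponential Time Hypothesis it has no algorithm with running time $f(\kappa)N^{o(\kappa)}$ [5].

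*A system of constraints.* For a suitable multiple $\lambda=O(\log N)$ of 8, the greedy Gilbert–Varshamov construction gives $N$ binary words of length $\lambda$ at pairwise distance at least $\lambda/4$. Replace each bit by one of two elements. This assigns to every vertex $v$ a $\lambda$-subset $A_v$ of $\{1,\dots,2\lambda\}$, with $|A_v\setminus A_w|\ge\lambda/4$ for $v\ne w$. Call a $\lambda$-set $T$ *near* $v$ if $|T\setminus A_v|<\lambda/8$. Each $T$ is near at most one vertex.

Let $J$ be the union of $\kappa$ disjoint copies $J_1,\dots,J_\kappa$ of this ground set. Impose the following constraints on a set $F\subseteq J$:

- $|J_i\setminus F|\le\lambda$ for each $i$;
- $|F\cap(T\cup T')|\le2\lambda-\lambda/8$ for all $i<i'$ and all $\lambda$-sets $T\subseteq J_i$, $T'\subseteq J_{i'}$, unless $T$ and $T'$ are near two adjacent vertices.

There are polynomially many constraints. The codewords of a clique, one in each copy, satisfy them all. Suppose there is no clique and $F$ violates every constraint by at most $\sigma\ge0$. Choose $\lambda$-sets $T_i\subseteq J_i$ with $|F\cap T_i|\ge\lambda-\sigma$. Some two of them give a constraint, so $2\lambda-2\sigma\le2\lambda-\lambda/8+\sigma$. Hence $\sigma\ge\lambda/24$.

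*The network.* Each constraint has the form $|T\cap F|\le\theta$ or $|T\setminus F|\le\theta$, with $T\subseteq J$ and $\theta\le|T|$. Repeat the list of constraints $|J|+7$ times. Take a cycle with one edge for each entry, in clockwise order from a vertex $u$. Extend each edge to a triangle with a new apex, and make all edges bidirected.

In a given triangle, call the apex $s$ and the other vertices $p,q$. Here $(p,q)$ is clockwise for a constraint of the first form and counterclockwise for one of the second form. Put $B=2|J|$, and add three *local* hyperedges

$$(p,\{q\}),\qquad(q,\{s\}),\qquad(p,\{s\})$$

with weights $B$, $B$ and $B-\theta-|J\setminus T|>0$. Each $j\in J$ becomes a unit hyperedge with source $u$. Its sinks are all other vertices of the cycle and the apexes of the triangles with $j\notin T$.

*If $F$ satisfies the constraints, then $OPT\le B$.* Embed the local hyperedges on single arcs. Send $F$ clockwise and $J\setminus F$ counterclockwise. A hyperedge travelling from $p$ to $q$ uses $(p,s)$ and $(s,q)$. One travelling from $q$ to $p$ uses $(q,p)$, and also $(p,s)$ if $s$ is its sink. Every arc then has load at most $B$.

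*If there is no clique, then $OPT\ge B+\lambda/72$.* Suppose a solution has smaller congestion. Then no two hyperedges of weight $B$ share an arc. Call a local hyperedge $(p,\{q\})$ *stray* if it uses neither $(p,q)$ nor $(p,s)$. A stray hyperedge crosses all other triangles in one direction. At most two strays can cross a triangle in the same direction, so there are at most six strays in total.

Each $j\in J$ reaches all vertices of the cycle. It therefore has an *exceptional* triangle such that it crosses all earlier triangles clockwise and all later ones counterclockwise. Some repetition of the list contains no exceptional triangle and no triangle of a stray. Let $F$ be the set of those $j$ whose exceptional triangle comes after this repetition. Some constraint is violated by $F$ by at least $\lambda/24$.

Consider the arcs $(p,q)$, $(p,s)$ and $(q,s)$ of its triangle in this repetition. At least one of them is used by each of the three local hyperedges, by each $j\notin T$, and by each $j\in T$ crossing from $p$ to $q$. Their total load is thus at least $3B+\lambda/24$, a contradiction.

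Since $B=4\kappa\lambda$, the two cases differ by a factor of at least $1+1/(288\kappa)$. Running the supposed scheme with $\varepsilon=1/(300\kappa)$ would decide the clique problem too quickly. □

## 7 Conclusion

We have given a PTAS for embedding weighted directed hyperedges of any size in mixed networks whose blocks have bounded treewidth and bounded degree. Assuming P $\ne$ NP, this determines the immersion-closed classes on which the problem has a PTAS. The exponent of the running time depends on $k$, $\Delta$ and $\varepsilon$, and the bound given by our proof is very large.

Theorem 5 leaves room for an exponent linear in $1/\varepsilon$. Can this be achieved? Its proof uses bidirected links, so can the exponent be made independent of $\varepsilon$ when all links are undirected? Finally, our decomposition needs every edge to be usable in both directions. Does Theorem 3 remain true when one-way links are allowed?
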